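# The Finite-Time Regret of Gaussian Bandits with Unimodal Clusters under Strong Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits whose arms form unimodal clusters, one of which dominates all the others. Existing guarantees for this model control the coefficient of $\log T$, but their remaining terms range over every arm. We determine the finite-time regret. For each instance we give an explicit formula that equals its local minimax regret up to universal constants. It charges each arm according to the total squared advantage of the better arms in the optimal cluster, and it includes an entropy factor for the choice of cluster. The lower bound holds even when the learner knows the means of the optimal cluster up to order. We also give an algorithm that knows neither the means nor the horizon. Its coefficient of $\log T$ is arbitrarily close to optimal, and its additive term is within one logarithmic factor of the lower bound.

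## 1 Introduction

Structure among the options helps a learner only if it pays off within the available horizon. Zhao, Liu, Shi and Li [1] combine two kinds of structure for Gaussian rewards. The arms form clusters, one of which dominates the rest, and the means are unimodal inside each cluster. They motivate this model with two applications.

**Example 1: mmWave communications.** A cluster is a frequency and an arm is a beam. The gain has a main lobe and nearly flat side lobes, so much of the cost lies in finding the main lobe.

**Example 2: Portfolio selection.** A cluster is a market and an arm is a portfolio weight. Some markets can be discarded quickly, while others require very precise estimates.

The bound stated in [1] has a logarithmic term involving only the suboptimal clusters and the neighbors of the best arm. However, its coefficient diverges as the clusters approach each other, and its additive term is a sum over all arms. We ask how much the two structures actually save on a given instance at a given horizon.

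Section 2 defines the model and the complexity formula. Section 3 gives the lower bound, and Sections 4 and 5 give two algorithms. Section 6 contains examples and Section 7 concludes. Complete proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 Bandits with hierarchical structures

Jedor et al. [2] derived the asymptotic lower bound under strong dominance. It prescribes sampling the *worst* arm of each suboptimal cluster. They noted that this bound hides a finite-time dependence on all arms, and questioned whether algorithms with good finite-time behavior can attain it. Carlsson et al. [3] analyzed two-level Thompson sampling, with upper and lower bounds that differ by factors depending on cluster widths and separation. General algorithms for structured bandits [4] give asymptotic guarantees.

#### 1.1.2 Unimodal bandits

Following Yu and Mannor [5], Combes and Proutière [6] showed that only the neighbors of the peak contribute to the optimal coefficient of $\log T$. Other algorithms attaining that coefficient appear in [7, 8], and continuous arms are treated in [9].

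The closest finite-sample work is that of Poiani et al. [10] on best-arm identification. They prove that a flat instance with one spike has cost linear in the number of arms, and they match this worst case. Our bounds apply to every shape.

#### 1.1.3 Instance-wise bounds and borrowed techniques

Averaging over permutations of an instance follows [11]. Bounded regret with a known optimal mean is studied in [12]. Gap entropy was introduced for unstructured best-arm identification [13], and the corresponding conjecture was recently resolved [14, 15]. Our entropy lower bound adapts the argument from that literature that different scales produce different sample counts.

We also use backtracking from noisy search [16], progressive thinning from distilled sensing [17], a randomized form of Levin's work-investment strategy [18], and the separation of search from verification [19].

### 1.2 Main Contributions

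1. We determine the local minimax regret of every instance up to universal constants (Theorems 1 and 2). To our knowledge, no such regret characterization has appeared even for one cluster. For one cluster, it covers every horizon up to an additive $O(\sqrt T)$.
2. We give an algorithm that attains this formula up to logarithmic factors without knowing the means (Theorem 3). It also attains the optimal asymptotic constant up to a factor $1+O(\varepsilon)$. Its guarantees require no minimum slope and no minimum separation between clusters.

## 2 System Model

### 2.1 Gaussian Arms

There are $n=Km\ge2$ arms in $K$ known clusters, each an ordered list of $m$ arms. Arm $i$ gives independent $N(\mu_i,1)$ rewards. The optimal arm $i^*$ is unique, has mean $\mu^*$, and lies in the cluster $C^*$. All gaps $\Delta_i=\mu^*-\mu_i$ are less than $1$.

### 2.2 Regret Minimization

Let $N_i(T)$ be the number of pulls of arm $i$, so that $E[R(T)]=\sum_i\Delta_iE[N_i(T)]$. For a set $\mathcal M$ of instances, define
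$$R_T(\mathcal M)=\inf_{\text{policies}}\ \sup_{\lambda\in\mathcal M}E_\lambda[R(T)].$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

### 2.3 Arm configurations

**Assumption 1** (Strong dominance). Every arm of $C^*$ has a larger mean than every arm outside $C^*$.

**Assumption 2** (Unimodality). In each cluster the means are nondecreasing and then nonincreasing. Ties are allowed.

As in [1], let $\Delta_C=\max_{i\in C}\Delta_i$ and $w^*=\Delta_{C^*}$. By unimodality, $\Delta_C$ is attained at an end of $C$. Let $\Delta_{\min}$ be the smallest positive gap and $\Delta_{\rm out}$ the smallest gap outside $C^*$.

We attach two classes to an instance $\mu$. Both contain only instances satisfying the conditions above.

- $\mathcal P(\mu)$ consists of the instances obtained by permuting the clusters and reordering the means inside each cluster.
- $\mathcal N(\mu)\supseteq\mathcal P(\mu)$ consists of the instances whose optimal cluster has the same means as that of $\mu$ up to order, and whose sorted list $(\Delta_C)_{C\ne C^*}$ is coordinatewise at least that of $\mu$.

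Thus a learner facing $\mathcal N(\mu)$ knows the values in the optimal cluster and lower bounds on the cluster gaps.

### 2.4 The complexity of an instance

Let $0=g_1<g_2\le\dots\le g_m=w^*$ be the sorted gaps in $C^*$. For $x>0$ define
$$S(x)=\sum_{l=1}^m(x-g_l)_+^2,\qquad \varphi(x)=\frac{x}{S(x)},\qquad D(x)=\sqrt{S(x)/m}.$$
The cost of searching inside $C^*$ is
$$\Gamma_T=\min_{1\le k\le m}\Big\{Tg_k+\sum_{l>k}\varphi(g_l)\Big\}\ \le\ \Gamma:=\sum_{l=2}^m\varphi(g_l).$$
Equality holds once $T\ge\Gamma/\Delta_{\min}$.

For $C\ne C^*$ put $D_C=D(\Delta_C)$ and $\omega_C=m\varphi(\Delta_C)=\Delta_C/D_C^2$. For $r\ge0$, let $\mathcal K_r$ be the set of these clusters with $2^{-r-1}<D_C\le2^{-r}$. The cost of choosing the cluster is described by
$$W_r=\sum_{C\in\mathcal K_r}\omega_C,\qquad W=\sum_rW_r,\qquad \Lambda=\sum_{r:W_r>0}W_r\log\frac{eW}{W_r}.$$

Set $T_0=\Lambda/\Delta_{\rm out}$, with $T_0=0$ if $K=1$. Set $\xi_T=\sqrt T$ if $T<\Delta_{\min}^{-2}$, and $\xi_T=0$ otherwise.

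**Lemma 1.**

(a) The ratio $S(x)/x^2$ is nondecreasing and lies between $1$ and $\#\{l:g_l<x\}$. In particular, $\varphi$ is decreasing. For $x\ge w^*$,
$$x-w^*\le D(x)\le x-w^*+D(w^*).$$

(b) Define $x_r$ by $D(x_r)=2^{-r-1}$, and let $\omega_r=m\varphi(x_r)$. Then $2\le\omega_{r+1}/\omega_r\le4$, and $\omega_r/4\le\omega_C\le\omega_r$ for $C\in\mathcal K_r$. Moreover, $W\le\Lambda\lesssim W\log\log(8K)$.

(c) Let $m\ge2$ and $m(z)=\#\{l:g_l\le z\}$. Then $\sum_z z^{-1}\log^2(2m(z))\lesssim\Gamma$, where $z$ runs over the powers of $3/4$ in $[g_2,1]$.

## 3 Lower Bound

**Theorem 1.** For every instance $\mu$ and every $T\ge T_0$,
$$R_T(\mathcal P(\mu))+\xi_T\gtrsim\Gamma_T+W,\qquad R_T(\mathcal N(\mu))+\xi_T\gtrsim\Gamma_T+\Lambda.$$

**Proof outline for Theorem 1.**

1. We hide the peak in nested random blocks. Choosing the correct half of a block of $k$ arms takes about $k/S(g_k)$ pulls, and these costs add over the blocks.
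2. Exchanging $C$ with $C^*$ forces regret of order $\omega_C$ on $C$.
3. The number of pulls of a cluster reveals its scale $r$. A change of measure turns this into the entropy factor.

## 4 Informed Multiscale Search (IMS)

The first algorithm is designed for the class $\mathcal N(\mu)$. It uses two subroutines.

**Sweep**$(x,\delta)$ pulls a given finite list of arms in order. It stops early as soon as its rewards $X_s$ satisfy
$$\sum_s(\mu^*-X_s-2x)\ge\frac{\log(1/\delta)}{2x}.$$

**Lemma 2.** The expected regret of Sweep is at most $2xE[\text{pulls}]+(2+\log(1/\delta))/x$. With probability at least $1-\delta$, it does not stop early while all arms pulled so far have gap at most $x$.

Identify a cluster with $(0,m]$, where the point $y$ stands for arm $\lceil y\rceil$. In $C^*$, fix a point $\theta$ standing for $i^*$.

**Lemma 3.** Let $2\le k\le m$, and let $I$ be an interval of length at most $8k$. There is a procedure **Locate**$(I,k)$ that returns a point or fails. Its expected regret on any cluster is $O(k\varphi(g_k))$. With probability at least $0.9$ it is *correct*, in the following sense:

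- On a suboptimal cluster, it fails.
- On $C^*$, any returned point is within $2k$ of $\theta$, and it does not fail if $\theta\in I$.

Let $k$ attain the minimum in $\Gamma_T$, and put
$$\delta_r=\frac1{100}\sum_s\frac{W_s}{W}2^{-|r-s|}.$$

**Algorithm 1 (IMS).** Repeat the following attempt with fresh samples until time $T$.

1. For $r=0,1,\dots$, while at least two clusters remain, apply $\mathrm{Test}(x_r,\delta_r)$ to each and discard those rejected. This test is defined in Appendix E. If no cluster remains, end the attempt.
2. If $m<2k$, choose a uniform arm of the remaining cluster and go to step 5. Otherwise put $k_j=\min(2^jk,m)$, and let $J$ be the first index with $k_J=m$. Start a stack with the window $(0,m]$ at level $J$.
3. While the top window $I$ has level $j\ge1$, call $\mathrm{Locate}(I,k_j)$. If it returns $y$, push $[y-2k_j,y+2k_j]$ at level $j-1$. If it fails, pop $I$. End the attempt if the stack becomes empty.
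4. Choose the arm at a uniform point of $(0,m]$ within distance $k$ of the level-0 window. End the attempt if there is no such point.
5. Run $\mathrm{Sweep}(x,1/2)$ on copies of the chosen arm for the remaining time. Take $x=\Delta_{\min}/4$ if $k=1$, and $x=\max(g_k,T^{-1/2})$ otherwise.

**Theorem 2.** For every $T$, IMS has expected regret $O(\Gamma_T+\Lambda+\xi_T)$ on every instance in $\mathcal N(\mu)$. Hence, for all $T\ge\max(T_0,\Delta_{\min}^{-2})$,
$$\boxed{R_T(\mathcal N(\mu))\asymp\Gamma_T+\Lambda.}$$

**Remark.** For bounded $K$, the same formula gives $R_T(\mathcal P(\mu))$. For arbitrary $K$, it does so up to a factor $\log\log(8K)$ on the cluster term.

**Proof outline for Theorem 2.** Locate splits the sum $S(g_k)$ into geometrically decreasing portions and uses each portion to thin the candidate locations. Sweeps limit the regret from very poor arms next to the peak. Backtracking keeps the expected number of calls at each level bounded.

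## 5 Random-Precision Duels with Clustered Arms (RPDC)

The second algorithm knows only the clusters and a parameter $\varepsilon\in(0,1/20]$. It runs in epochs with parameters $M=M_0,M_0^2,M_0^4,\dots$, where $M_0=\lceil c_0n/\varepsilon\rceil$ and $c_0$ is a large universal constant. Write $\ell=\log M$.

**Duel**$(b,a)$ draws $U$ uniformly from $(0,1)$. It ends the epoch if $U<1/M$ or if this is the $M$-th duel of the epoch. Otherwise it sets $\gamma=\sqrt U$ and pulls $b$ and $a$ alternately. Let $Z_t$ be the sum of the first $t$ reward differences. After each pair of pulls:

- If $Z_t\ge40\sqrt{\ell t}$, then $b$ *wins* with margin $3Z_t/(4t)$.
- Otherwise, if $Z_t\le\gamma t-1/\gamma$, the duel stops with margin $0$.

Put $h=\mu_b-\mu_a$. The duel is *accurate* if $|Z_t-ht|\le10\sqrt{\ell t}$ throughout.

**Lemma 4.** A duel uses $O(\ell M)$ pulls always and $O(\ell)$ pulls in expectation. With probability at least $h_+^2/8$, either $b$ wins or the epoch ends. In an accurate win, $h>0$ and the margin lies in $[3h/5,h]$.

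**Algorithm 2 (RPDC, one epoch).** Each stage uses fresh samples.

1. *Choose a cluster.* While at least two clusters remain, perform rounds $t=1,2,\dots$ as follows.
   - In each remaining cluster $C$, pull both ends $\lceil50\ell\rceil$ times. Let $e_C$ be the smaller of the two running averages of these pulls.
   - Duel a uniform arm of $C$ against each end of $C$. Let $H_C$ be the largest margin so far in $C$.
   - Discard $C$ if $e_C+2/\sqrt t<e_{C'}+H_{C'}$ for another remaining cluster $C'$. End the epoch if none remains.
2. *Choose an arm.* Let $I$ be the remaining cluster. Repeat the following round while $k=|I|\ge2$.
   - With probability $1/2$, take $b$ uniform in $I$. Otherwise take a random end of $I$.
   - With probability $1/2$, set $d=\lceil k/4\rceil$. Otherwise take $d$ uniform among the powers of two in $[1,k]$. Let $a$ be the $d$-th arm from a random end.
   - If $b\ne a$ wins $\mathrm{Duel}(b,a)$, delete $a$ and all arms beyond $a$ as seen from $b$.
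3. *Measure the rivals.* Let $c$ be the remaining arm. A *rival set* $G$ is either one neighbor of $c$ or the two ends of another cluster.
   - For each $G$ separately, pull $c$ and the arms of $G$ in turn. Stop when, after $t$ pulls each, $\hat\Delta_G:=\hat\mu_c-\min_{i\in G}\hat\mu_i\ge(40/\varepsilon)\sqrt{\ell/t}$. End the epoch if $t$ reaches $M$.
   - Record $u_G=\hat\mu_c$ and the minimizing arm $i_G$.
4. *Exploit and verify.* For $t=1,2,\dots$, pull $c$ once and bring the number of pulls of each $i_G$ up to
$$n_G(t)=\big\lceil2(1+10\varepsilon)(\log t+5\ell/\varepsilon^2)/\hat\Delta_G^2\big\rceil.$$
End the epoch if, for some $G$, the average of $i_G$ exceeds $u_G-(1-\varepsilon)\hat\Delta_G$. Also end it if $t\ge n_G(1)$ and the average of $c$ is below $u_G-\varepsilon\hat\Delta_G$.

Define
$$\kappa=\sum_{C\ne C^*}\frac2{\Delta_C}+\sum_{i\in\mathrm{Neighbor}(i^*)}\frac2{\Delta_i}\ \le\ 2W+4\Gamma.$$

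**Theorem 3.** For every instance and every $T$, RPDC satisfies
$$E[R(T)]\le(1+O(\varepsilon))\,\kappa\log T+O\Big(\big(\Gamma+W+\kappa/\varepsilon^{2}\big)\log\frac{n}{\varepsilon\Delta_{\min}}\Big).\tag{1}$$
With $L=\log(nT/\varepsilon)$, it also satisfies
$$E[R(T)]\lesssim\varepsilon^{-2}L\,\big(\Gamma_T+W+L\sqrt T\big).\tag{2}$$
Any policy whose regret is $T^{o(1)}$ on all instances of the model has $\liminf_T E[R(T)]/\log T\ge\kappa$.

The last assertion combines the lower-bound arguments of [2] and [6].

**Proof outline for Theorem 3.** A duel detects an advantage $h$ with probability of order at least $h^2$, at expected cost $O(\ell)$ pulls. Averaging over a random challenger therefore produces the sum $S$, although the algorithm never estimates it. The last stage verifies one arm per rival set.

## 6 Worked Examples

### 6.1 mmWave Communications

Take a main lobe of width $b\le m/2$ and flat side lobes, so that $g_l=\Delta\min\{1,(l-1)/b\}$. Let every other cluster have $\Delta_C=\Delta+d$, where $0<d\le\Delta<1/2$.

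Then $S(g_l)\asymp l^3\Delta^2/b^2$ for $2\le l\le b+1$, and $D_C^2\asymp d^2+\Delta^2b/m$. For large $T$, both local minimax regrets are of order
$$\frac1\Delta\Big(b+\frac mb+(K-1)\min\Big\{\frac{\Delta^2}{d^2},\frac mb\Big\}\Big).$$
This stays bounded as $d\to0$. The coefficient of $\log T$ stated in [1] is at least $18(K-1)\Delta/d^2$ here.

The dependence on the number of arms can take many other forms:

| Sorted gaps $g_l$, $l\ge2$ | Order of $\Gamma$ |
|---|---|
| $1/2$ | $m$ |
| $1-l^{-1/2}$ | $m/\log m$ |
| $\log l/(2\log m)$ | $\log^3m$ |

In all three rows, $\sum_{l\ge2}1/g_l\asymp m$.

### 6.2 Portfolio Selection

Let $m=1$, with $2^{q-r}$ markets at gap $2^{-r}$ for $r=1,\dots,q$. Then $K=2^q$, $W=q2^q$ and $\Lambda=W\log(eq)$. The factor $\log\log K$ in Lemma 1(b) is therefore attained.

## 7 Discussions

Asymptotically, the regret depends only on the neighbors of the peak and on one end of each suboptimal cluster. At finite horizons, all means of the optimal cluster matter, through the single function $S$.

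Several questions remain. For $K\ge2$, our characterization requires $T\ge T_0$; before that time, settling for a suboptimal cluster can be cheaper. We prove the entropy factor necessary for $\mathcal N(\mu)$, but not for $\mathcal P(\mu)$. We do not show that the logarithmic factors in Theorem 3 are necessary. The constants were chosen to simplify the proofs, and we report no simulations.

## Appendix A. Standard Facts

**Fact 1** (Change of measure; see [20, Chapters 14–16]). Run one policy under the mean vectors $\mu$ and $\lambda$ up to a bounded stopping time. The resulting laws satisfy
$$\mathrm{KL}(P_\mu\|P_\lambda)=\tfrac12\sum_iE_\mu[N_i](\mu_i-\lambda_i)^2.$$
For any laws $P,Q$ and any event $A$,
$$|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P\|Q)+\log2.$$
If the policy has regret $T^{o(1)}$ on two instances with different unique optimal arms, the divergence at time $T$ is at least $(1-o(1))\log T$.

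**Fact 2** (Maximal inequalities). Let $Y_t$ be a random walk with $N(0,\sigma^2)$ steps. For $a,b>0$,
$$P(\exists t:Y_t\ge at+b)\le e^{-2ab/\sigma^2},\qquad P(\exists t\ge N:Y_t\ge at)\le e^{-Na^2/(2\sigma^2)}.$$

## Appendix B. Proof of Lemma 1

(a) We have $S(x)/x^2=\sum_l(1-g_l/x)_+^2$. The bounds on $D$ follow from $x-g_l=(x-w^*)+(w^*-g_l)$ and Minkowski's inequality.

(b) Part (a) gives $x_r/2\le x_{r+1}\le x_r$. Since $\omega_r=4^{r+1}x_r$, the ratio bounds follow. For $C\in\mathcal K_r$ we have $\Delta_C>x_r$, so $4^rx_r\le\omega_C\le\omega_r$.

Let $\bar r$ be the largest index with $W_{\bar r}>0$. Then $W_r/W\le4K2^{r-\bar r}$, so $\bar r-r$ has mean $O(\log K)$ under the weights $W_r/W$. A nonnegative integer variable with mean $a$ has entropy at most $\log(e(1+a))$. This gives the bound on $\Lambda$.

(c) Put $y_j=g_{2^j}$ and $\sigma_j=2^{-j}S(y_j)$. Let $J_z=\lfloor\log_2m(z)\rfloor\ge1$. Grouping the terms of $S$ dyadically gives
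$$\sigma_j\le y_j\sum_{d=1}^j2^{-d}(y_j-y_{j-d}).$$
By telescoping, $\sum_{1\le j\le J_z}\sigma_j\le z^2\sum_dd2^{-d}=2z^2$.

Let $A_z=\{j\ge1:3z/4<y_j\le z\}$. Cauchy–Schwarz gives $|A_z|^2\le2z^2\sum_{j\in A_z}1/\sigma_j$. Therefore
$$\sum_z\frac{|A_z|^2}z\lesssim\sum_{j\ge1}2^j\varphi(y_j)\le2\Gamma.$$
Finally, $J_z=\sum_{z'\le z}|A_{z'}|$, so Cauchy–Schwarz gives $J_z^2\lesssim\sum_{z'\le z}|A_{z'}|^2\sqrt{z/z'}$. Divide by $z$ and sum. ∎

## Appendix C. Proof of Theorem 1

Fix a policy whose regret is at most $R$ on the class in question. Extend it beyond time $T$ by round-robin sampling.

**Step 1: A random arrangement.** Let $J=\lfloor\log_2m\rfloor$, and let $B_J$ be the first $2^J$ positions of $C^*$. Put the ranks above $2^J$ to its right, in order. For $j=J,\dots,1$, let $B_{j-1}$ be a uniformly chosen half of $B_j$. Fill the other half with the ranks $2^{j-1}+1,\dots,2^j$, increasing away from $B_{j-1}$. The result is unimodal.

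Given $B_j$, a fixed position $a\in B_j$ has rank at most $l$ with probability at most $2l/2^j$. Unconditionally, every position has rank at most $l$ with probability at most $4l/m$. Summation by parts gives
$$E[(x-\Delta_a)_+^2\mid B_j]\le2^{1-j}S(x)\quad(a\in B_j),\qquad E[(x-\Delta_a)_+^2]\le4D(x)^2.\tag{3}$$

**Step 2: The optimal cluster.** Assume $m\ge2$, since otherwise $\Gamma_T=0$. For $1\le j\le J$, put
$$y_j=g_{2^j},\qquad z_j=g_{2^{j-1}+1},\qquad \tau_j=\lceil2^j/(8S(y_j))\rceil.$$
We claim that if $z_j>16R/T$, then $B_j\setminus B_{j-1}$ receives at least $\tau_j/8$ pulls by time $T$ in expectation.

Let $\tau=\min(\tau_j,\lceil T/2\rceil)$. Condition on $B_j$, and let $Q$ be the law under which every arm of $B_j$ has gap $y_j$. Fix $s\le\tau$, and consider the history up to the choice of the $s$-th pull in $B_j$. By (3), the divergence from $Q$ to the true law, averaged over arrangements, is at most $(s-1)2^{-j}S(y_j)\le1/8$.

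Under $Q$, this pull misses $B_{j-1}$ with probability $1/2$. By Fact 1, it does so under the true law with probability at least $1/4$.

Every pull outside $B_{j-1}$ costs at least $z_j$. So with probability at least $7/8$, the block $B_{j-1}$ receives at least $T/2$ pulls, and all $\tau$ pulls occur by time $T$. The expected count in $B_j\setminus B_{j-1}$ is thus at least $\tau/8$. The case $\tau=\lceil T/2\rceil$ would give $R\ge Tz_j/16$, so the claim follows.

The sets $B_j\setminus B_{j-1}$ are disjoint, and hence
$$\sum_{j:\,z_j>16R/T}\frac{2^jz_j}{S(y_j)}\lesssim R.\tag{4}$$

Take $x\ge32R/T$ and $k=m(x)$. If $k=m$, then $\Gamma_T\le Tx$. Otherwise, consider each range $[2^j,2^{j+1})$ that contains a rank above $k$, and put $x'=\max(y_j,g_{k+1})$. This range contributes at most $2^j\varphi(x')$ to $\sum_{l>k}\varphi(g_l)$.

- If $z_j>x'/2$, then $j$ occurs in (4), and the contribution is at most twice its term there.
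- If $z_j\le x'/2$, then $S(x')\ge2^{j-3}x'^2$, so the contribution is at most $8/x'$. All but at most one of these ranges have $x'=y_j\ge2y_{j-1}$. Their total is therefore $O(1/g_{k+1})$.

Thus $\Gamma_T\lesssim Tx+R+1/\max(x,g_2)$. Taking $x=\max(32R/T,T^{-1/2})$ gives $\Gamma_T\lesssim R+\sqrt T$.

If $T\ge g_2^{-2}$, the claim for $j=1$ gives $R\gtrsim\min(Tg_2,1/g_2)=1/g_2$. Taking $x=32R/T$ then gives $\Gamma_T\lesssim R$.

**Step 3: One suboptimal cluster.** We may assume $K\ge2$ and $R\le T\Delta_{\rm out}/16$, since otherwise the cluster terms vanish or $R\ge\Lambda/16$. Place $C$ and the randomly arranged $C^*$ in two cluster positions in random order. Keep all other clusters fixed. We show that
$$P(\text{the regret incurred on }C\text{ by time }T\text{ is at least }\omega_C/128)\ge1/4.\tag{5}$$

Let $Q$ place $C$ in both positions. Charge a pull of arm $a$ in either position the price $d_a$, the gap of arm $a$ of $C$. Let $\sigma$ be the pull at which the total price first reaches $\omega_C/64$.

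Since $\varphi$ is decreasing, $D(d_a)^2\le d_a/\omega_C$. By (3), for either order, the average divergence from $Q$ up to the choice of pull $\sigma$ is at most $1/32$.

At time $\sigma$, at least one position has been charged $\omega_C/128$ or more. By Fact 1, the position holding $C$ has been charged this much with probability at least $1/2-1/8$. With probability at least $7/8$, the cluster $C^*$ receives at least $T/2$ pulls. In that case $\sigma\le T$, because $T\Delta_{\rm out}\ge\omega_C$. This proves (5).

Summing (5) over $C$, under a uniform permutation of the clusters, gives $R\gtrsim W$.

**Step 4: The entropy.** Now consider $\mathcal N(\mu)$. Put the randomly arranged $C^*$ in a uniform position $u$. Fill every other position independently with a flat cluster. With probability $1/2$, its gap is $\Delta_C$ for a uniform $C\ne C^*$. Otherwise its gap is $\max_C\Delta_C$.

Let $v\ne u$ be uniform, and put $F(x)=\#\{C\ne C^*:\Delta_C\le x\}$. Let $\mathcal A$ be the event that, whenever $F(x)>0$, fewer than $F(x)$ of the positions other than $u,v$ have gap at most $x$.

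This condition is automatic for $x\ge\max_C\Delta_C$. Below that value, the count divided by $F(x)$ is a nonnegative martingale as $x$ decreases, with mean at most $1/2$. Doob's inequality gives $P(\mathcal A)\ge1/2$. On $\mathcal A$, the instance belongs to $\mathcal N(\mu)$ whatever is drawn at $v$.

Let $P_C$ be the law given $\mathcal A$ and gap $\Delta_C$ at $v$. Let $N$ be the number of pulls at $v$ by time $T$, and put $a_C=D_C^2E_C[N]$. Summing the regret over positions gives
$$R\ge\tfrac14\sum_{C\ne C^*}\omega_Ca_C.$$
Step 3 also applies to these flat clusters. It gives $P_C(N\ge D_C^{-2}/128)\ge1/4$, so $a_C\ge1/512$.

In each nonempty $\mathcal K_r$, choose $C$ with the least $a_C$ and call this value $a_r$. By Markov's inequality, the event
$$A_r=\{4^r/128\le N\le32a_r4^r\}$$
has $P_C(A_r)\ge1/8$.

Define $Q$ like $P_C$, but with gap $w^*$ at $v$. This law does not depend on $C$. Lemma 1(a) gives $\mathrm{KL}(P_C\|Q)\le a_r/2$, so $Q(A_r)\ge2^{-8}e^{-4a_r}$ by Fact 1. For every value $N\ge1$,
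$$\sum_r\frac{\mathbf 1_{A_r}}{a_r}\le\sum_{r:\,4^r\le128N}\frac{32\cdot4^r}{N}\lesssim1.$$
Taking expectations under $Q$ gives $\sum_re^{-5a_r}\lesssim1$.

With $p_r=W_r/W$, Gibbs' inequality yields
$$\sum_rp_r\log(1/p_r)\le5\sum_rp_ra_r+O(1).$$
Since $a_r\ge1/512$, we conclude that $\Lambda\lesssim\sum_rW_ra_r\le4R$. ∎

## Appendix D. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The regret bound is trivial for $x>1$. For $x\le1$, the monitored increments are Gaussian with variance $1$ and mean at most $1$. The expected overshoot at a crossing is at most $E[Z+1\mid Z\ge-1]<2$, where $Z\sim N(0,1)$. Optional stopping gives the regret bound. The second assertion follows from Fact 2 with $a=x$. ∎

**Proof of Lemma 3.**

**Step 1: Scales.** Put $x=g_k$, $S=S(x)$ and $h(t)=x-g_{\lceil t\rceil}$ for $0<t\le k$. Then $\int_0^kh^2=S$. Let $t_r$ be the least solution of
$$\int_0^{t_r}h^2=2^{-r}S.$$
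Since $h$ is nonincreasing, $t_{r+1}\le t_r/2$. Since $h^2\le x^2\le S$, we have $t_r\ge2^{-r}$. Choose $v_r$ so that $h^2$ has integral $E_r=2^{-r-2}S$ on each of $[t_{r+1},v_r]$ and $[v_r,t_r]$.

**Step 2: The procedure.** Set $A_0=I$ and $\beta_r=10^{-4}2^{-r}$. At stage $r=0,1,\dots$, the *cells* are the intervals of a grid of spacing $t_{r+1}/2$ that meet $A_r$. Let $\Omega_r$ be the $t_r$-neighborhood of $A_r$. Draw a Poisson process of intensity $\rho_r=128/(\beta_rE_r)$ on $\Omega_r\cap(0,m]$.

Cut the line at the multiples of $k$. In each piece, run $\mathrm{Sweep}(2^rx,\beta_r)$ on the Poisson points from left to right, and again from right to left. Let $X_y$ be the first reward obtained at the point $y$. For the analysis we draw $X_y$ in advance, so it is defined even if both sweeps miss $y$.

A cell $[p,q]$ has four statistics. Each corresponds to one side, $y(t)=p-t/4$ or $y(t)=q+t/4$, and one range, $\mathcal J=[t_{r+1},v_r]$ or $\mathcal J=[v_r,t_r]$:
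$$Z=\frac4{\rho_r}\sum_{t\in\mathcal J:\ y(t)\text{ is a Poisson point}}h(t)\,(X_{y(t)}-\mu^*+x).$$
The cell *passes* if one of its statistics has no missed point and satisfies $Z\ge E_r/4$. Let $P_r$ be the number of passing cells.

- If $P_r=0$, fail.
- If $P_rt_{r+1}>4k16^{-r-1}$, return the midpoint of a uniform passing cell.
- Otherwise, let $A_{r+1}$ be the union of the passing cells and continue.

The procedure terminates because $t_r\ge2^{-r}$.

**Step 3: Regret.** We have $|\Omega_0|\le10k$ and $|\Omega_{r+1}|\le\frac52P_rt_{r+1}$. Hence $|\Omega_r|\le10k16^{-r}$. Every $\Omega_r$ lies within $3k/2$ of $I$, so it meets at most 13 pieces.

Stage $r$ has $O(4^{-r}k/S)$ points in expectation. By Lemma 2, its expected regret is $O(2^{-r}kx/S+(r+1)2^{-r}/x)$. Since $S\le kx^2$, the sum over $r$ is $O(k\varphi(x))$.

**Step 4: False returns.** Condition on the earlier stages. Write $\Delta(y)$ for the gap at $y$. The mean and variance formulas for Poisson sums give
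$$E[Z]=\int_{\mathcal J}h(t)\big(x-\Delta(y(t))\big)\mathbf 1_{\{y(t)\in(0,m]\}}\,dt,\qquad \mathrm{Var}(Z)\le8E_r/\rho_r.$$
By Chebyshev's inequality, $P(|Z-EZ|\ge E_r/4)\le\beta_r$.

Call a cell *far* if none of its four ranges contains a point of gap less than $x$. A far cell passes with probability at most $4\beta_r$. There are at most $20k16^{-r}/t_{r+1}$ cells, which is 80 times the count that triggers a return. So stage $r$ returns a far cell with probability at most $320\beta_r$.

In a suboptimal cluster, every cell is far. In $C^*$, the set $\{\Delta<x\}$ is an interval of length less than $k$ containing $\theta$. The midpoint of a cell that is not far is therefore within $2k$ of $\theta$.

**Step 5: The peak survives.** Suppose that $\theta\in A_r$, and let $[p,q]$ be a cell containing it. The set $V=\{\Delta\le x\}$ is an interval of length at least $k$.

For $t_{r+1}<t\le t_r$, the set $\{\Delta\le g_{\lceil t\rceil}\}$ is an interval of length at least $t$ containing $\theta$. The interval $[p-t/4,q+t/4]$ also contains $\theta$ and has length less than $t$. So at least one of its endpoints satisfies $x-\Delta\ge h(t)$. There are two cases.

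- Both $p-v_r/4$ and $q+v_r/4$ lie in $V$. Then the two statistics on $[t_{r+1},v_r]$ are supported in $V$, and their means sum to at least $E_r$.
- One of these points lies outside $V$. Then that side stays outside $V$ for all $t\ge v_r$. The opposite statistic on $[v_r,t_r]$ is supported in $V$ and has mean at least $E_r$.

In both cases, some statistic supported in $V$ has mean at least $E_r/2$.

Since $|V|\ge k$, the set $V$ meets each piece in an initial or final segment. By Lemma 2, a point of $V$ is missed with probability at most $13\beta_r$. The cell therefore passes with probability at least $1-14\beta_r$.

The total error probability is at most $334\sum_r\beta_r<0.1$. ∎

## Appendix E. Proof of Theorem 2

**Step 1: The cluster test.** For $x=x_r$, we construct a test with expected regret $O(\omega_r)$ on every cluster. With probability at least $0.9$, it accepts $C^*$. With the same probability, it rejects any given suboptimal cluster with $\Delta_C\ge x$.

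If $x-w^*\ge D(x)/2$, run $\mathrm{Sweep}(x,0.01)$ on $\lceil200/D(x)^2\rceil$ copies of each end. Accept if both sweeps finish with averages at least $\mu^*-w^*-D(x)/4$. Lemma 2, the bound $D(x)\le x$, and Gaussian tail bounds give the required properties.

Otherwise, accept if $\mathrm{Locate}((0,m],m)$ returns a point. This costs $O(m\varphi(w^*))$. By Lemma 1(a), either $x\le w^*$, or $x>w^*$ and $D(w^*)\ge D(x)/2$. In both cases $\varphi(w^*)\le4\varphi(x)$.

$\mathrm{Test}(x_r,\delta_r)$ takes the majority of $O(\log(1/\delta_r))$ repetitions, which reduces each error probability to $\delta_r$.

**Step 2: Choosing the cluster.** Match the suboptimal clusters of the true instance with those of $\mu$ in sorted order. A cluster matched with $C\in\mathcal K_s$ reaches level $r>s$ with probability at most $100^{s-r}$. Also,
$$\log(1/\delta_r)\lesssim\log(eW/W_s)+|r-s|.$$
By Lemma 1(b), the costs at levels below and above $s$ decay geometrically. Their sum is $O(\omega_C\log(eW/W_s))$.

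Each test of $C^*$ can be charged to a suboptimal cluster tested at the same level. The total is $O(\Lambda)$. Since $\sum_r\delta_r\le0.03$, the sole survivor is $C^*$ with probability at least $0.97$.

**Step 3: The stack.** Call a window *good* if the cluster is $C^*$ and the window contains $\theta$. Call it *bad* otherwise. The *score* is the number of good windows in the stack minus the number of bad ones.

A correct call pushes a good window or pops a bad one, so it raises the score by one. Any other call lowers the score by at most one. Compare the score with a biased random walk. From any call, with conditional probability at least $0.8$, the score stays strictly above its present value until step 3 ends.

On this event, the call is the last one at its window. If the window is good, it is also the last call at its level. Let $n_j$ be the expected number of calls at level $j$. Bad windows below the root are created only by incorrect calls, so
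$$n_J\le2,\qquad n_j\le2+0.2\,n_{j+1}.$$
Thus $n_j\le3$ for all $j$. Since $m\ge2k$ and $\varphi$ is decreasing, the expected regret of step 3 is
$$O\Big(\sum_{j=1}^Jk_j\varphi(g_{k_j})\Big)=O\Big(\sum_{l>k}\varphi(g_l)\Big).$$

On $C^*$, the root is popped with probability at most $0.2$. A bad level-0 window is created with probability at most $0.1n_1\le0.3$. Given a good level-0 window, step 4 chooses an arm of gap at most $g_k$ with probability at least $1/10$. When $m<2k$, the uniform choice does so with probability at least $1/2$.

**Step 4: Restarts.** If the chosen arm has gap at most $g_k$, step 5 runs to the horizon with probability at least $1/2$. The expected number of attempts is therefore $O(1)$.

For $k\ge2$, Lemma 2 bounds the total regret of step 5 by $2xT+O(1/x)\lesssim Tg_k+\xi_T$.

For $k=1$, the optimal arm costs nothing and every other arm has gap at least $4x$. The term $2xE[\text{pulls}]$ in Lemma 2 is then at most half the regret. So step 5 costs $O(1/\Delta_{\min})=O(\Gamma+\Lambda)$ per attempt, and here $\Gamma=\Gamma_T$.

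Adding these costs proves the upper bound. Theorem 1 gives the matching lower bound. ∎

## Appendix F. Proof of Lemma 4

The two stopping boundaries cross by time $O(\ell/U)$, which gives the deterministic bound.

If $\gamma\ge2h$, the duel lasts beyond time $t\ge4/\gamma^2$ with probability at most $e^{-\gamma^2t/64}$. This case contributes $O(\int_{1/M}^1dU/U)=O(\ell)$ expected pulls.

The case $\gamma<2h$ has probability at most $4h^2$. In that case the upper boundary is reached in expected time $O(\ell/h^2)$, so it also contributes $O(\ell)$.

For $h>0$, we have $\gamma\le h/2$ with probability $h^2/4$. Given this, Fact 2 bounds the probability of ever reaching the lower boundary by $1/e$. This proves the bound $h^2/8$.

An accurate win satisfies $|Z_t-ht|\le Z_t/4$, which gives the assertion about the margin. ∎

## Appendix G. Proof of Theorem 3

**Step 1: Accurate epochs.** Call an epoch *accurate* if all its duels are accurate, all end averages in stage 1 have error at most $1/\sqrt t$, and all averages in stage 3 have error at most $8\sqrt{\ell/t}$. Gaussian tails and a union bound show that an epoch is inaccurate with probability at most $M^{-20}$. Stages 1–3 always use at most $M^3$ pulls.

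In Steps 2 and 3, we stop the process when the epoch ends or at the end of the first round containing an inaccuracy. Before this happens, $i^*$ is never discarded. In stage 1 this follows from dominance and the bound $e_C+H_C\le\max_{i\in C}\mu_i+1/\sqrt t$. In stage 2 it follows from unimodality.

**Step 2: Stage 1.** A cluster $C\ne C^*$ is discarded once
$$\Delta_C-w^*+H_{C^*}>4/\sqrt t.$$
If $\Delta_C-w^*\ge D_C/2$, this takes $O(D_C^{-2})$ rounds.

Otherwise $D(w^*)\ge D_C/2$ by Lemma 1(a). Let $h$ be the advantage of a uniform arm of $C^*$ over the worse end of $C^*$. Then $E[h^2]=D(w^*)^2$, so
$$E[h^2\mathbf 1_{\{h\ge D_C/4\}}]\ge D_C^2/8.$$
By Lemma 4, each round has probability at least $D_C^2/64$ of stopping the process or achieving $H_{C^*}\ge3D_C/20$.

In either case, $C$ remains for $O(D_C^{-2})$ rounds in expectation. Each such round costs $O(\ell\Delta_C)$ on $C$ and $C^*$ together. Stage 1 therefore has expected regret $O(\ell W)$. It uses $O(n/\Delta_{\min}^2)$ duels in expectation.

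**Step 3: Stage 2.** Consider a round with $|I|=k$. Let $y$ be the largest gap in $I$. Of the two arms at depth $\lceil k/4\rceil$, let $a_0$ be the worse, and let $x$ be its gap. More than half of $I$ lies between these two arms, inclusive. Hence $x\ge x':=g_{\lfloor k/2\rfloor+1}$.

Call the round a *success* if $a_0$ is beaten or the process stops. Every success except the last removes at least a quarter of $I$.

At most $k/2$ arms have gap below $x'$. Each of them lies in $I$ or is no better than an end of $I$. Thus $E[(x'-\Delta_b)_+^2]\gtrsim S(x')/k$, and Lemma 4 gives
$$P(\text{success})\gtrsim E[(x-\Delta_b)_+^2]\gtrsim\frac{x^2S(x')}{x'^2k}\ge\frac{x}{k\varphi(x')}.\tag{6}$$
In particular, this probability is $\gtrsim\Delta_{\min}^2/k$. So stage 2 uses $O(m/\Delta_{\min}^2)$ duels in expectation.

*Rounds with $y\le2x$.* The expected regret is $O(\ell x)$. By (6), this is $O(\ell k\varphi(x'))$ times the success probability. Moreover,
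$$k\varphi(x')\lesssim\sum_{k/4<l-1\le k/2}\varphi(g_l).\tag{7}$$
The values of $k$ at successes decrease geometrically, so each $l$ is counted $O(1)$ times. These rounds cost $O(\ell\Gamma)$ in total.

*Rounds with $y>2x$.* Let $z$ be the power of $3/4$ with $z<y\le4z/3$. Then $g_2\le x<2z/3$ and $k\le2m(z)$. The arms of $I$ with gap above $z$ form two end segments, at least one of which is nonempty.

With probability $\gtrsim1/\log(2k)$, the arm $a$ lies in the inner half of such a segment and $\Delta_b\le x$. Given this, with probability $\gtrsim z^2$ the segment is at least halved or the process stops. For each $z$, there are $O(\log(2m(z)))$ such halvings.

Each round costs $O(\ell z)$, so the rounds with a given $z$ cost $O(\ell z^{-1}\log^2(2m(z)))$. By Lemma 1(c), their total is $O(\ell\Gamma)$.

**Step 4: Stages 3 and 4 of an accurate epoch.** Here $c=i^*$. Let $\Delta_G$ be the largest gap in $G$, so that $\sum_G2/\Delta_G=\kappa$. Stage 3 uses $O(\ell/(\varepsilon\Delta_G)^2)$ pulls for $G$, and so costs $O(\ell\kappa/\varepsilon^2)$ in total.

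When stage 3 finishes, each estimate has error at most $\varepsilon\hat\Delta_G/5$. In particular, $|\hat\Delta_G-\Delta_G|\le2\varepsilon\hat\Delta_G/5$. The regret of stage 4 up to time $T$ is at most
$$\sum_G\Delta_Gn_G(T)\le(1+O(\varepsilon))\kappa\log T+O(\ell\kappa/\varepsilon^2).$$
By Fact 2, stage 4 ever ends with probability at most $2(K+1)M^{-3}\le1/M$. The expected number of accurate epochs that reach stage 4 is therefore at most $1+O(\varepsilon)$.

**Step 5: Inaccurate epochs.** Stage 3 always ensures $\varepsilon^2\hat\Delta_G^2\ge\ell/M$. Hence $n_G(t)\lesssim M(1+\log t)$. If $c=i^*$, stage 4 costs $O(M^2(1+\log T))$.

If $c\ne i^*$, some rival satisfies $\mu_{i_G}\ge\mu_c$. It is an end of $C^*$ or the neighbor of $c$ toward the peak. There are two cases.

- If $\mu_c\le u_G-2\varepsilon\hat\Delta_G$, stage 4 survives iteration $t\ge n_G(1)$ with probability at most $e^{-t/(2M)}$.
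- Otherwise, survival requires the average of $i_G$ to lie at least $(1-3\varepsilon)\hat\Delta_G$ below its mean. This has probability at most $t^{-(1+10\varepsilon)(1-3\varepsilon)^2}\le t^{-1-\varepsilon}$.

In both cases, stage 4 lasts $O(M)$ iterations and $O(M^3)$ pulls in expectation. Multiplying by $M^{-20}$ and summing over epochs, inaccurate epochs contribute $O(\varepsilon(1+\log T))$.

**Step 6: Summing over epochs.** The expected number of duels in the stopped process is $O(n/\Delta_{\min}^2)$. So a duel ends an accurate epoch with probability $O(n/(M\Delta_{\min}^2))$.

Together with Steps 1 and 4, this shows that an epoch ends with probability at most $1/4$ once $M\ge(c_1n/(\varepsilon\Delta_{\min}))^4$, for a universal constant $c_1$. Since $\ell$ doubles between epochs, the expected sum of $\ell$ over all epochs is $O(\log(n/(\varepsilon\Delta_{\min})))$. Using $\kappa\ge2$, we obtain (1).

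**Step 7: Short horizons.** Let $k_0$ attain the minimum in $\Gamma_T$, and put $x_0=4g_{k_0}+L/\sqrt T$. Pulls of gap at most $x_0$ cost $O(\Gamma_T+L\sqrt T)$ in total. In stage 2, it remains to count the rounds with $y>x_0$.

- If $y\le2x$ and $k\ge4k_0$, only ranks $l>k_0$ occur in (7). These rounds cost $O(\ell\Gamma_T)$.
- If $y\le2x$ and $k<4k_0$, then $g_{k_0}\le x/2$. Either a quarter of $I$ or an end of $I$ has gap at most $g_{k_0}$. The success probability is thus $\gtrsim x^2$, and the $O(L)$ successes cost $O(\ell L/x_0)$.
- The rounds with $y>2x$ cost $O(\ell L^2/x_0)$.

In stages 3 and 4, the rival sets with $\Delta_G>x_0$ cost $O((\ell/\varepsilon^2+\log T)(W+1/x_0))$. By Step 4, the $\log T$ term is paid in $O(1)$ epochs in expectation.

An epoch ends within $T$ pulls with probability $O(T/M)$. So the expected sum of $\ell$ over the epochs begun by time $T$ is $O(L)$. Adding these bounds to those of Steps 2 and 5 gives (2).

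**Step 8: Optimality of $\kappa$.** For small $\eta>0$, raise one neighbor $i$ of $i^*$ to the mean $\mu^*+\eta$. The new instance belongs to the model. By Fact 1 and letting $\eta\to0$, the regret on $i$ is at least $(2/\Delta_i-o(1))\log T$.

Next, raise all arms of a cluster $C\ne C^*$ to strictly monotone values in $(\mu^*,\mu^*+\eta]$. This instance also belongs to the model, so
$$\sum_{i\in C}E[N_i(T)](\Delta_i+\eta)^2\ge(2-o(1))\log T.$$
We have $(\Delta_i+\eta)^2\le\Delta_i\Delta_C(1+\eta/\Delta_{\min})^2$. Letting $\eta\to0$, the regret on $C$ is at least $(2/\Delta_C-o(1))\log T$. Summing over these disjoint sets of arms gives $\kappa$. ∎
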